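# On the Smoothed Universality of Invariant Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network whose linear layers commute with a permutation group $G\le S_n$ may need tensors of very high order to approximate all invariant functions. First order tensors can suffice only if $G$ is 2-closed, yet some 2-closed groups need order $\Omega(n)$.

We show that a little noise removes almost all of this gap. Suppose every input coordinate carries $b$ bits of independent randomness, where $b$ exceeds an absolute constant. Then order $O(1+(\log n)/b)$ is universal with high probability, for every 2-closed group. This bound is tight. When $b$ is below a second positive constant, order $\Omega(n)$ can still be necessary.

The proof also shows that every graph, once each vertex receives a constant number of random bits, has Weisfeiler–Leman dimension $O(\log n)$ with high probability and can be canonically labelled in expected polynomial time. Finally, for primitive 2-closed groups, constant noise makes first order tensors sufficient.

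## 1. Introduction

Invariant networks alternate equivariant linear maps with entrywise activations. Their cost is governed by the order $k$ of their hidden tensors, since each channel has $n^k$ entries. The practical question about universality is therefore how small $k$ can be.

Maron et al. (2019a) proved that some finite order is universal for every $G\le S_n$, and that the alternating group needs order at least $(n-2)/2$. They also proved that first order networks can be universal only if $G$ is *2-closed*, meaning that $G$ is the full symmetry group of its own weight-sharing pattern. They suggested that understanding 2-closed groups would settle the first order question. Later work improved the general upper bound (Ravanbakhsh, 2020) and related universality to separation power (Pacini et al., 2025).

In the worst case, 2-closedness is far from sufficient. The symmetry group of graphs is 2-closed, but its first order networks confuse regular graphs (Chen et al., 2019; arXiv:2612.49868). The construction of Cai et al. (1992) defeats every fixed order; see also Geerts (2020). These counterexamples rely on many exact ties between input coordinates. Ties cannot be dismissed as degenerate, because a long vector of quantized measurements necessarily repeats its values many times. Does the obstruction survive when the ties are partly random?

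We answer this in the framework of smoothed analysis (Spielman & Teng, 2004). An adversary chooses the group and the signal, and each coordinate then receives $b$ bits of independent noise. The interesting range is $b\ll\log n$, where the noise is far too weak to give the coordinates distinct values.

The closest earlier results concern graphs. Babai et al. (1980) showed that refinement identifies almost all graphs. Gaudio et al. (2025) and Anastos et al. (2025) treated arbitrary graphs with randomly perturbed edges. The latter need $O(n)$ random edge changes, which amounts to order $\log n$ random bits per vertex. Random node features make graph networks universal when they serve as unique identifiers (Abboud et al., 2021), and provide locally unique identifiers on graphs of bounded degree (Sato et al., 2021). Our result allows arbitrary degrees, changes no edge, and uses a constant number of bits per vertex.

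We first prove the upper bound for all 2-closed groups. Second, we prove a matching lower bound, and show that below a constant noise level the required order becomes linear. We finish with first order networks.

## 2. Preliminaries and main results

Throughout, $n\ge2$ and logarithms are to base 2. We use the model of Maron et al. (2019a). The group $G\le S_n$ acts on tensors in $\mathbb R^{n^k}$ by permuting all indices simultaneously. A *$G$-invariant network of order $k$* alternates affine $G$-equivariant maps with an entrywise activation, and ends with an affine invariant map and a multi-layer perceptron (MLP). Its tensors have order at most $k$. Depth and number of channels are unrestricted. The activation is any continuous function for which MLPs with one hidden layer are universal.

**Definition 1.** A *pattern* assigns a label $a(u,v)$ to each $(u,v)\in[n]^2$, so that $a(u,v)$ determines $a(v,u)$ and no diagonal label occurs off the diagonal. The pattern of $G$ labels each pair by its $G$-orbit. The group is *2-closed* (Wielandt, 1969) if it contains every permutation that preserves its pattern.

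Graphs and directed graphs are also patterns.

**Definition 2.** A distribution on $\mathbb R^n$ is *$b$-noisy* if it is a mixture of product distributions in which each coordinate takes each value with probability at most $2^{-b}$.

For example, take any signal, fixed or random, and add to each coordinate an independent uniform sample from $2^b$ values.

**Definition 3.** Order $k$ is *$\eta$-universal* for a distribution if, for every continuous $G$-invariant $f:\mathbb R^n\to\mathbb R$ and every $\epsilon>0$, some $G$-invariant network $F$ of order $k$ satisfies $\Pr(|F(x)-f(x)|>\epsilon)\le\eta$.

Our main result is the following.

**Theorem 1.** *There are absolute constants $b_0,c_0$ with the following property. If $G\le S_n$ is 2-closed, $b\ge b_0$ and $0<\eta<1$, then order*
$$\left\lfloor 3+c_0\,\frac{\log(n/\eta)}{b}\right\rfloor$$
*is $\eta$-universal for every $b$-noisy distribution.*

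The proof gives $b_0=10^6$ and $c_0=4000$. We have not optimized these constants, and the theorem should be read asymptotically. Up to constants, both the trade-off and the need for a threshold are sharp.

**Theorem 2.** *There are absolute constants $b_1,c_1>0$ such that the following holds for all large $n$.*

1. *For every integer $b\ge1$ there is a 2-closed $G\le S_n$ for which no order $1\le k\le c_1(\log n)/b$ is $\frac13$-universal for the uniform distribution on $\{0,\dots,2^b-1\}^n$.*
2. *There are a 2-closed $G\le S_n$ and a $b_1$-noisy distribution for which no order $k\le c_1n$ is $\frac13$-universal.*

A transitive group is *primitive* if it preserves no nontrivial partition of $[n]$. For such groups, nine bits already make first order networks sufficient as $n\to\infty$.

**Theorem 3.** *Let $b$ be a positive integer. If $G$ is 2-closed, then order 1 is $\eta$-universal for every $b$-noisy distribution, with $\eta=n^22^{-b/2}$. If $G$ is also primitive, one may take $\eta=n^2(64/n)^{b/4}$. If $G$ is not 2-closed, then order 1 is not $\frac13$-universal for the uniform distribution on $[0,1]^n$.*

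The argument behind Theorem 1 applies to every pattern, which gives a result on graph isomorphism.

**Theorem 4.** *Give an arbitrary graph on $n$ vertices a $b$-noisy vertex colouring, where $b\ge b_0$. With probability at least $1-\eta$, the coloured graph has Weisfeiler–Leman dimension at most $2+c_0\log(n/\eta)/b$. Moreover, one deterministic algorithm canonically labels all coloured graphs and runs in expected polynomial time on every such distribution.*

## 3. Universality on noisy inputs

We measure separation power with counting logic, which is first order logic extended by the quantifiers "there exist at least $m$". Variables may be reused. A finite structure is *$k$-identified* if some sentence with $k$ variables holds exactly in its isomorphic copies. For coloured graphs this means Weisfeiler–Leman dimension at most $k-1$ (Cai et al., 1992).

Fix a pattern $a$. For $x\in\mathbb R^n$, let $M(x)$ be the structure on $[n]$ with a binary relation for each label and a unary predicate for each value of $x$. The next lemma uses the standard simulation of refinement by networks (Maron et al., 2019b). Its proof is in the appendix.

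**Lemma 1.** *Let $G$ be 2-closed, with pattern $a$.*

*(a) If $M(x)$ is $k$-identified and $x'\notin G\cdot x$, then a network of order $k$ separates $x$ from $x'$.*

*(b) Suppose networks of order $k$ separate any two points of a compact set that lie in different orbits. Then they approximate every continuous invariant function uniformly on that set.*

It therefore suffices to prove the following.

**Proposition 1.** *Let $a$ be any pattern and let $x$ be $b$-noisy, where $b\ge10^6$ is an integer. For every $w>0$, with probability at least $1-4n^92^{-bw/160}$, the structure $M(x)$ is $\lfloor3+2w\rfloor$-identified.*

Indeed, round $b$ down to an integer and take $w=160\log(8n^9/\eta)/b$. The failure probability is then at most $\eta/2$. The set of identified inputs is Borel, since membership depends only on which coordinates are equal. It therefore contains a compact set of probability at least $1-\eta$. Lemma 1 gives Theorem 1. The first assertion of Theorem 4 follows as well.

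The proof of the proposition has four parts:

1. We bound the probability that many prescribed pairs of sets carry equal multisets of input values.
2. We introduce chains, which move through the pattern and can be counted without knowing the input.
3. We show that an unresolved part of the structure either contains a chain that forces many such equalities, or lies in a small set specified by two points.
4. We apply this alternative recursively and take a union bound over all branches.

### 3.1. Proof of Proposition 1

By conditioning on the component of the mixture, we may assume that the coordinates of $x$ are independent.

**Part (i).** The first estimate uses the Fourier method for concentration functions, as in Halász (1977). It holds for every positive integer $b$.

**Lemma 2.** *The values of $x$ on a fixed set of $m\ge1$ coordinates form a prescribed multiset with probability at most $(m+1)^{-b/2}$.*

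*Proof.* The case $m=1$ is immediate, so let $m\ge2$. Replace each value outside the prescribed multiset by one of $2^b$ new symbols, chosen uniformly and independently. The alphabet is now finite, and all probabilities are still at most $2^{-b}$. Every such distribution is a mixture of uniform distributions on sets of size $2^b$. We may therefore assume that each coordinate is uniform on such a set.

Apply Fourier inversion to the vector of multiplicities, followed by Hölder's inequality. This bounds the probability by
$$\int|\phi(\theta)|^m\,d\theta,\qquad \phi(\theta)=2^{-b}\sum_{j=1}^{2^b}e^{i\theta_j},$$
where $d\theta$ is the uniform probability measure on the torus. Put $r=\lfloor m/2\rfloor$. The integral is at most $\int|\phi|^{2r}$, which is the probability that two independent samples of $r$ uniform $b$-bit strings agree as multisets. Agreement forces equally many ones in each of the $b$ positions. Its probability is thus at most
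$$\left(\binom{2r}{r}4^{-r}\right)^b\le(3r+1)^{-b/2}\le(m+1)^{-b/2}.\qquad\square$$

A *match of size $m\ge1$* is a pair $(A^+,A^-)$ of disjoint $m$-element subsets of $[n]$. It *holds* if $x$ has the same multiset of values on both sets. A family of matches is *graded* if, whenever the first sets of two members intersect, one member has at least twice the size of the other.

Put $\lambda(m)=\log(4m)$. On the positive integers, $\lambda$ is subadditive and $\lambda(m)/m$ is decreasing.

**Lemma 3.** *The members of a graded family, of sizes $m_1,m_2,\dots$, all hold with probability at most $2^{-b\sum_i\lambda(m_i)/78}$.*

*Proof.* Scan the matches in order of nondecreasing size. A point is *covered* if it belongs to either set of a previously kept match. Keep match $i$ if at least half of $A_i^+$ is uncovered. Otherwise drop it, and charge $2\lambda(m_i)/m_i$ to each covered point of $A_i^+$. These charges sum to at least $\lambda(m_i)$.

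Consider a point first covered by a match of size $m$. The matches charging it have sizes at least $m$, and these sizes successively at least double. Its total charge is at most
$$2\sum_{t\ge0}\frac{\lambda(m)+t}{2^tm}\le\frac{6\lambda(m)}m .$$
A kept match of size $m$ covers $2m$ points. Hence the kept matches account for at least $1/13$ of $\sum_i\lambda(m_i)$.

For a kept match $i$, let $Z_i\subseteq A_i^+$ be the part that was uncovered when it was scanned. Condition on all coordinates outside $Z_i$. This decides whether the earlier kept matches hold, and match $i$ then prescribes the multiset on $Z_i$. Since $(|Z_i|+1)^3\ge8|Z_i|\ge4m_i$, Lemma 2 bounds its conditional probability by $2^{-b\lambda(m_i)/6}$. Multiplying these bounds proves the lemma. $\square$

Our matches come from pairs of points. A *pair* will always mean an ordered pair $p=(u,v)$ of distinct points. Its *distinguishing set* is
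$$D(p)=\{z\in[n]:a(u,z)\ne a(v,z)\}.$$
This set contains $u$ and $v$. For each pair, fix a set $\Lambda$ of labels such that
$$z\longmapsto \mathbf 1_\Lambda(a(u,z))-\mathbf 1_\Lambda(a(v,z))$$
is nonzero on at least half of $D(p)$. A uniformly random $\Lambda$ achieves this on average. Let $A^+(p)$ and $A^-(p)$ be the sets where this function equals $1$ and $-1$. They depend only on the pattern and on $p$.

**Part (ii).** A *piece* is a nonempty set $U\subseteq[n]$ with a partition into *cells*, such that

- $x$ is constant on each cell;
- $a(u,z)=a(v,z)$ whenever $u,v$ share a cell and $z\notin U$.

We regard a piece as a structure on $U$, with the labels as binary relations and the cells as unary predicates. Subdividing cells gives another piece.

A piece is *stable* if points in the same cell satisfy the same three-variable formulas. Subdividing according to these formulas gives its *stable refinement*. The two-dimensional Weisfeiler–Leman algorithm computes this refinement canonically in polynomial time (Cai et al., 1992).

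Fix a stable piece, and let $C,C'$ be cells, possibly equal. Each label occupies the same fraction of every row and every column of $C\times C'$. Call it *dominant* there if this fraction exceeds $1/2$. Define
$$N(u)=\{z\in U: a(u,z)\text{ is not dominant for the cells of }u,z\}.$$
This relation is symmetric. Let $Y$ be the graph joining distinct points $u,z$ when $z\in N(u)$. Each component of $Y$, with the induced partition, is again a piece, because all labels between components are dominant.

Call the piece *connected* if it is stable, $|U|\ge2$, and $Y$ is connected. Singleton cells are isolated in $Y$. Thus every cell of a connected piece has at least two points, and $u\in N(u)$ for all $u$.

We need three facts about a connected piece. If $u,v$ are distinct points of one cell, then $|N(u)|=|N(v)|$ and
$$N(u)\,\triangle\,N(v)\subseteq D(u,v)\subseteq N(u)\cup N(v).\tag{1}$$
Each $z\in N(u)$ distinguishes $u$ from at least half of its cell $C$. By averaging,
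$$\max_{v\in C\setminus\{u\}}|D(u,v)|\ge|N(u)|/2.\tag{2}$$
Finally, if $p$ lies in a cell, then the two rows of $p$ have equal label counts on each cell $C'$. Therefore
$$|A^+(p)\cap C'|=|A^-(p)\cap C'|,\qquad \lambda(|A^+(p)|)\ge\log|D(p)|.\tag{3}$$

The cells and the graph $Y$ depend on $x$, so we cannot use them to index a union bound. We use the following objects instead.

**Definition 4.** A *chain* is a sequence of pairs $p_0,\dots,p_m$, with $m\ge0$, in which both points of $p_{i+1}$ lie in $D(p_i)$. Its *cost* is $\sum_{i<m}\log|D(p_i)|$. It is *internal* to a piece if each of its pairs lies in a cell.

A pair $p$ has at most $|D(p)|^2$ successors, and $|D(p)|^2\,|D(p)|^{-3}\le1/2$. Summing $2^{-3\,\mathrm{cost}}$ over all chains with a given first pair therefore gives at most 2. Consequently,
$$\#\{\text{chains from a given pair with cost at most }t\}\le2^{3t+1}.\tag{4}$$

An internal chain can get stuck, for instance at two points whose rows differ only at those two points. The next lemma shows that a suitable starting pair can nevertheless follow any path of $Y$. A set *splits* a pair if it contains exactly one of its points.

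**Lemma 4.** *In a connected piece, let $u_0,\dots,u_\ell$ be a path of $Y$ through cells $C_0,\dots,C_\ell$. There is a set $T\subseteq C_0$, with $u_0\in T$ and $|T|\le|C_0|/2$, such that every pair in $C_0$ split by $T$ starts an internal chain whose last pair contains $u_\ell$.*

*Apart from its last pair, this chain consists of $\ell$ legs. Leg $i$ is either one pair in $C_i$, or three pairs lying in $C_i,C_{i+1},C_i$ respectively.*

*Proof.* For $\ell=0$ take $T=\{u_0\}$. Otherwise apply induction to $u_1,\dots,u_\ell$, obtaining $E_1\subseteq C_1$, and put $E_2=C_1\setminus E_1$. We must construct one leg leading to a pair in $C_1$ split by $E_1$.

For $u\in C_0$, let $r_i(u)$ be the restriction of the row $a(u,\cdot)$ to $E_i$. Put
$$T_i=\{u\in C_0:r_i(u)=r_i(u_0)\},\qquad i=1,2.$$
We first show that both sets have size at most $|C_0|/2$. The label $\gamma=a(u_0,u_1)$ occupies a fraction $0<\theta\le1/2$ of $C_0\times C_1$. Column $u_1$ gives $|T_1|\le\theta|C_0|$. The same argument applies to $T_2$ if $\gamma$ occurs in $r_2(u_0)$. If it does not, then all occurrences of $\gamma$ in $T_2\times C_1$ lie in $T_2\times E_1$. Counting them gives
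$$|T_2|\,\theta|C_1|\le|E_1|\,\theta|C_0|,$$
and again $|T_2|\le|C_0|/2$.

Call a pair in $C_0$ *good* if both $r_1$ and $r_2$ differ on it. Its distinguishing set meets both $E_1$ and $E_2$, so a good pair forms a leg by itself. If $T_1=T_2$, take this set as $T$. Every pair it splits is good.

Otherwise choose $\{i,j\}=\{1,2\}$ with $T_i\not\subseteq T_j$, and take $T=T_i$. Then $r_j$ is nonconstant on $T$. Let $v\in T$ and $u\in C_0\setminus T$, and suppose their pair is not good. Then $r_j(u)=r_j(v)$, so $Z=D(u,v)\cap C_1$ is a nonempty subset of $E_i$.

On $Z$, the rows of $u$ and $v$ have the same multiset of labels and differ at every position. Hence neither row is constant on $Z$. Any two nonconstant functions on a set differ simultaneously on some pair of its elements. So there are $z,z'\in Z$ with
$$a(u,z)\ne a(u,z'),\qquad a(v,z)\ne a(v,z').$$
All points of $T$ have the same row as $v$ on $E_i$. Thus $D(z,z')$ contains $T\cup\{u\}$. Choose $v'\in T$ with $r_j(v')\ne r_j(u)$. The pair $(u,v')$ is good, and $(u,v),(z,z'),(u,v')$ is the required leg. $\square$

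**Part (iii).** Let $L$ be a positive integer. An *$L$-witness* in a piece is an internal chain of cost at most $12L$, with at most $L$ of its pairs marked, such that the marked pairs have pairwise disjoint distinguishing sets and
$$\sum_{p\text{ marked}}\log|D(p)|\ge L.$$
Every summand is at least 1, so the limit on the number of marks can always be met by removing marks.

A chain of cost at most $12L$ has at most $12L+1$ pairs. By (4), for every set $S$,
$$\#\{\text{marked chains of cost at most }12L\text{ starting in }S\}\le|S|^22^{50L}.\tag{5}$$

Let $R_L(S)$ be the set of points on chains that start in $S$ and have cost at most $45L$. These chains need not be internal, so $R_L$ does not depend on $x$. By (4), $|R_L(S)|\le4|S|^22^{135L}$. Applying $R_L$ three times to the two points of a pair gives
$$|R_L^3(p)|\le2^{945L+22}\le2^{1000L}.\tag{6}$$

**Proposition 2.** *A connected piece on $U$ either has an $L$-witness, or contains a pair $p$ with $U\subseteq R_L^3(p)$.*

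*Proof.* Suppose there is no $L$-witness. A single pair is a chain of cost zero, so $\log|D(p)|<L$ for every pair in a cell. Give each point the weight
$$\omega(u)=\log(2|N(u)|),$$
which is constant on cells. By (2), $\omega(u)<L+2\le3L$. By (1), $\log|D(u,v)|\le\omega(u)$ when $u,v$ share a cell. The weight of a path is the sum of the weights of its vertices.

*Any two points of one cell are joined by a path of weight less than $15L$.* Suppose this fails for $u,v$. Take a path from $u$ to $v$ with the fewest edges. Let $u=u_0,\dots,u_\ell$ be its shortest initial segment of weight at least $3L$. This segment has weight less than $6L$.

A three-variable formula can say that a point starts a path through a specified sequence of cells, and that the endpoints of this path have no connection with fewer edges. By stability, $v$ starts such a path $v=v_0,\dots,v_\ell$ through the same cells.

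For all $i,j$, the sets $N(u_i)$ and $N(v_j)$ are disjoint. Otherwise $u$ and $v$ would be joined with weight less than $6L+3L+6L$. Thus (1) gives
$$D(u_i,v_i)=N(u_i)\sqcup N(v_i),\qquad\log|D(u_i,v_i)|=\omega(u_i).$$
The pairs $(u_i,v_i)$ form an internal chain of cost less than $6L$. Both paths have the fewest possible edges, so distinguishing sets whose indices differ by at least 3 are disjoint. One residue class of indices modulo 3 has total weight at least $L$. It gives a witness, a contradiction.

*Each cell $C$ lies in $R_L^2(p)$ for some pair $p$ in $C$.* Fix $u\in C$. For each $z\in C$, apply Lemma 4 to a path from $u$ to $z$ of weight less than $15L$. We obtain a set $T_z\ni u$ of size at most $|C|/2$. Every pair in $C$ split by $T_z$ starts a chain that reaches $z$. Its cost is at most three times the weight of the path, hence at most $45L$.

There are at least $|C|^2/2$ choices of $(v,z)\in C^2$ with $v\notin T_z$, and none has $v=u$. So some $v\ne u$ lies outside $T_z$ for more than half of the points $z$. For $p=(u,v)$, the set $R_L(p)\cap C$ contains $u$ and more than half of $C$. For every $z\in C$, it therefore contains a pair split by $T_z$. Hence $C\subseteq R_L^2(p)$.

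*For each cell $C$, we have $U\subseteq R_L(C)$.* Call two cells adjacent if an edge of $Y$ joins them. By stability, every point of either cell then has a neighbour in the other. Given $z\in U$, choose a shortest sequence of adjacent cells from $C$ to the cell of $z$, and lift it to a path of $Y$ ending at $z$. Lemma 4 gives an internal chain that starts in $C$ and reaches $z$.

Suppose its cost exceeds $45L$. Take its shortest initial segment $p_0,\dots,p_m$ with $\sum_{i\le m}\log|D(p_i)|\ge12L$. This segment has cost less than $12L$, and all its pairs belong to legs.

By (1), the distinguishing set of a pair lies in its own cell and the adjacent cells. Since the sequence of cells is shortest, pairs in legs whose indices differ by at least 4 have disjoint distinguishing sets. Divide $p_0,\dots,p_m$ into twelve classes, according to leg index modulo 4 and position within the leg. Marking a suitable class gives a witness, a contradiction. Thus $z\in R_L(C)$.

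The last two assertions together prove the proposition. $\square$

**Part (iv).** We decompose $M(x)$ by refining, splitting into components, and making points into singleton cells. Recursions of this kind go back to Goldberg (1983). Kiefer & Neuen (2024) showed that only the last operation costs additional variables. The appendix proves the version we need.

**Lemma 5.** *Let $k\ge3$.*

*(a) A piece is $k$-identified if its stable refinement is.*

*(b) A stable piece is $k$-identified if all its components are.*

*(c) A piece is $(k+j)$-identified if making some $j$ points into singleton cells gives a $k$-identified piece.*

The recursion carries a piece and a scale $L$. Initially $U=[n]$, the cells are the level sets of $x$, and $L=L_0$ is the least of $1,2,4,\dots$ with $2^{2000L_0}\ge n$. At each node, pass to the stable refinement and stop if $|U|=1$. Otherwise apply the first available rule.

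- **Split.** If $Y$ is disconnected, create one child for each component.
- **Mark.** If there is an $L$-witness, create one child for each witness. In that child, the points of the marked pairs become singleton cells.
- **Shrink.** Replace $L$ by $L/2$.

Every connected piece has a 1-witness, so $L$ remains a positive integer. Splitting decreases $|U|$, and each marking is followed by a split. The tree therefore has depth $O(n)$.

The *value* of a branch is the sum of $L$ over its Mark steps. Let $W(x)$ be the largest value of a branch. A Mark step creates singleton cells for at most $2L$ points. By Lemma 5 and induction from the leaves, $M(x)$ is $(3+2W(x))$-identified. It remains to prove
$$\Pr(W(x)\ge w)\le4n^92^{-bw/160}.\tag{7}$$

*Counting branches.* Along a branch we maintain a set $S$ with
$$U\subseteq S,\qquad|S|\le2^{2000L}.\tag{8}$$
Initially $S=[n]$. At a Shrink step, take the pair $p$ supplied by Proposition 2 and replace $S$ by $R_L^3(p)$. By (6), condition (8) holds at the new scale $L/2$.

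The *record* of a branch lists, in order, the witness used at each Mark step and the pair used at each Shrink step. It omits the cells and the choices of components. Each initial part of a record determines the current $L$ and $S$ without reference to $x$. By (5) and (8), the next entry is one of at most $2^{4050L}$ marked chains or $2^{4000L}$ pairs.

Give these two kinds of entries the masses $2^{-4052L}$ and $2^{-4002L}$, respectively, and multiply masses along a record. The possible next entries always have total mass at most $1/2$. Hence all records, over all inputs, have total mass at most 2.

The scales of the Shrink steps sum to less than $2L_0$. If any such step occurs, then $L_0\ge2$, so $L_0<(\log n)/1000$. A record of value $W$ thus has mass at least $n^{-9}2^{-4052W}$. The number of such records is at most
$$2n^92^{4052W}.\tag{9}$$

*The probability of a record.* Fix a record of value $W$ that occurs for some input. At each Mark step, partition $[n]$ into *atoms* according to membership in the sets $A^+(p')$ of pairs marked at earlier steps. For each currently marked pair $p$ and each atom $Q$ meeting $A^+(p)$, form
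$$\bigl(A^+(p)\cap Q,\ A^-(p)\cap Q\bigr).\tag{10}$$
This family depends only on the record.

Consider any input that produces the record. Once the points of $p'$ are singleton cells, refinement makes their rows constant on each cell. All later cells therefore lie inside or outside $A^+(p')$. Thus every current cell lies in one atom. By (3), and because $x$ is constant on cells, each member of (10) is a match that holds for $x$.

The family is graded. Matches from the same step have disjoint first sets. If the first set of an earlier match meets that of a later one, then it contains the later atom $Q$. It therefore contains both sets of the later match, and has at least twice its size.

By (3) and subadditivity, the sum of $\lambda$ over the sizes of these matches is at least $W$. Lemma 3 shows that the record occurs with probability at most $2^{-bW/78}$.

For $b\ge10^6$ we have $4052-b/78\le-b/160$. Multiplying by (9) and summing over integers $W\ge w$ proves (7), and hence Proposition 1. $\square$

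### 3.2. Canonical labelling

The recursion is also an algorithm. Keep the cells ordered, first by their input values, and then by canonical refinement and by the order of points within a witness. Each node returns an ordering of its set $U$.

At a Split node, encode each component under its returned ordering, using the parent's cell names. Sort the components by these encodings and concatenate their orderings. Labels between components are determined by the cells, so ties do not affect the resulting encoding. At a Mark node, choose the returned ordering that gives the lexicographically least encoding of the parent piece. A Shrink node passes its child's answer upward. Every rule commutes with isomorphisms, so induction shows that the final encoding is canonical.

By (5) and (8), a Mark node has at most $2^{4050L}$ children. Components partition their parent, so the tree has at most $n2^{4050W(x)}$ leaves. Its depth is $O(n)$. The work at each node is polynomial, including the enumeration of witnesses, because $L=O(\log n)$. Finally, (7) gives
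$$\mathbb E\,2^{4050W(x)}\le1+4n^9\sum_{w\ge1}2^{(4050-6250)w}=O(n^9).$$
This completes the proof of Theorem 4. $\square$

### 3.3. Examples

**Noisy relational data.** The group $S_m$ acting on the entries of an $m\times m$ adjacency matrix is 2-closed. So is $S_m\times S_{m'}$ acting on a table (Hartford et al., 2018). In both cases the pattern records which entries share a row or a column, and in the first it also records the diagonal. Theorem 1 therefore applies to arbitrary weighted graphs and tables whose entries carry independent noise.

**Graph networks with few random bits.** Attach $b\ge b_0$ random bits to each vertex of a graph, and give an $S_n$-invariant graph network both these features and the adjacency matrix. The proof of Lemma 1 still applies, with adjacency read from the input. By Theorem 4, for every isomorphism-invariant function on graphs with $n$ vertices, one network of order $O(1+\log(n/\eta)/b)$ approximates it with probability at least $1-\eta$ on every graph.

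## 4. A lower bound on the order under noise

We use the parity construction of Cai et al. (1992), together with an expansion argument of the kind used by Ben-Sasson & Wigderson (2001). We argue directly about networks, since their layers may use all $G$-orbits of tuples.

There is a constant $0<h\le1$ such that, for every even $m\ge4$, some cubic graph $(V,E)$ on $m$ vertices satisfies
$$|\partial S|\ge h|S|\qquad\text{whenever }|S|\le m/2$$
(Bollobás, 1988). Here $\partial S$ is the edge boundary of $S\subseteq V$. Let $E(v)$ be the set of edges at $v$. The group $H=\mathbb F_2^E$ acts by translation on
$$\Delta=\bigsqcup_{e\in E}\mathbb F_2^{\{e\}}\ \sqcup\ \bigsqcup_{v\in V}\mathbb F_2^{E(v)},\qquad|\Delta|=11m.$$
Each point *involves* one or three edges. It is fixed by $g\in H$ exactly when $g$ vanishes on those edges.

The group $H$ is 2-closed. A permutation preserving its pattern preserves each orbit. After composing with an element of $H$, it fixes all edge points. Each remaining point is determined by its labels to the edge points, so it is fixed too. Direct products on disjoint sets and the addition of fixed points preserve 2-closedness.

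For $\chi\in\mathbb F_2^V$, let $y^\chi\in\{0,1\}^\Delta$ be the indicator of the points $\tau\in\mathbb F_2^{E(v)}$, over all $v$, with $\sum_e\tau_e=\chi(v)$. Write $\chi(S)=\sum_{v\in S}\chi(v)$ and $(dg)(v)=\sum_{e\in E(v)}g_e$. Then
$$g\cdot y^\chi=y^{\chi+dg},\qquad(dg)(S)=\sum_{e\in\partial S}g_e.\tag{11}$$

Suppose $\Delta\subseteq[n]$ and $G$ contains $H$, acting trivially outside $\Delta$. Fix $Z\subseteq\Delta$, and let $E_Z$ be the set of edges involved in its points. Let $x^\chi$ agree with $y^\chi$ on $\Delta\setminus Z$, and have values independent of $\chi$ elsewhere.

**Lemma 6.** *Suppose $3(k+|Z|)\le hm/4$. There is a nonempty set $K\subseteq V$, depending only on $Z$, such that $F(x^\chi)$ is independent of $\chi|_K$ for every $G$-invariant network $F$ of order $k$. Moreover, $\partial K\subseteq E_Z$, and $Z$ misses $\mathbb F_2^{E(v)}$ for each $v\in K$. If $Z$ is empty, then $K=V$.*

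*Proof.* For a tuple $I$ of at most $k$ indices, let $E_I$ consist of the edges involved in $I$ or $Z$. Thus $|E_I|\le hm/4$. Put
$$\mathcal S_I=\{S\subseteq V:\partial S\subseteq E_I,\ |S|\le m/4\}.$$
The union or symmetric difference of two members has size at most $m/2$ and boundary in $E_I$. By expansion, it is again a member.

Regard a neuron at position $I$ as a function of $\chi$, and expand it in the characters $(-1)^{\chi(S)}$. We claim that only sets in $\mathcal S_I$ occur.

Every $g$ vanishing on $E_I$ fixes $I$ and $Z$ pointwise. By equivariance, the neuron is unchanged by $\chi\mapsto\chi+dg$. Hence (11) shows that every set that occurs satisfies $\partial S\subseteq E_I$.

The size condition follows by induction through the network. Input neurons use only empty sets and singletons. Affine maps introduce no new nonempty sets. Finally, $\mathcal S_I$ is a subgroup under symmetric difference, so the functions with spectrum in it are exactly those constant on the cosets of its annihilator. Entrywise activations preserve this property.

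The output therefore uses only sets in $\mathcal S_\varnothing$. Their union is itself a member, and we take $K$ to be its complement. If $Z$ meets $\mathbb F_2^{E(v)}$, then $\{v\}\in\mathcal S_\varnothing$. If $Z$ is empty, expansion gives $\mathcal S_\varnothing=\{\varnothing\}$. $\square$

*Proof of Theorem 2.* For the first assertion, let $m$ be the largest even integer with $2^{11bm}\le\sqrt n$. If $m<4$, the assertion is vacuous for $c_1\le1/88$. Otherwise $m\ge(\log n)/(44b)$. Let $G=H^r$ act on $r=\lfloor n/(11m)\rfloor$ disjoint copies of $\Delta$, fixing the remaining points.

The probability that no copy carries an input of the form $y^\chi$ is at most $(1-n^{-1/2})^r=o(1)$. Define $f(x)=\chi(V)\in\{0,1\}$ using the first such copy, and put $f(x)=0$ if there is none. By (11), this function on the finite grid is invariant. Extending it continuously and averaging over $G$ gives a continuous invariant function.

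Condition on the position of the first such copy and on all coordinates outside it. Then $\chi$ is uniform, so $f$ is a fair bit. If $k\le hm/12$, Lemma 6 says that $F$ is constant. Hence $|F-f|\ge1/2$ with probability at least $1/2-o(1)$.

For the second assertion, let $m$ be the largest even integer with $11m\le n$, and take $G=H$. Choose $\chi$ uniformly and pad $y^\chi$ with zeros. Independently overwrite each coordinate $i$ by the value $i+1$ with probability $\delta=h/528$. This distribution is $b_1$-noisy for $b_1=-\log(1-\delta)$.

With probability $1-o(1)$, the set $Z$ of overwritten points of $\Delta$ has size at most $hm/24$. Lemma 6 then applies for $k\le hm/24$. On these inputs define $f=\chi(K)$.

This is well defined and constant on orbits. If $g$ maps one such input to another, it fixes each overwritten point, because its value is unique to that coordinate. The two inputs thus have the same $Z$ and $K$, and $g$ vanishes on $E_Z$. Their parameters satisfy $\chi'=\chi+dg$ on $K$, and $(dg)(K)=0$ by (11). So $f$ extends to a continuous invariant function.

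Given the overwritten coordinates and $\chi|_{V\setminus K}$, the network is constant and $f$ is a fair bit. The error probability is again at least $1/2-o(1)$. $\square$

Every structure on $n$ points is $n$-identified. The linear bound is therefore optimal for 2-closed groups, up to a constant.

## 5. First order networks on noisy inputs

The recursion of Section 3 is needed because distinguishing sets can be small. When they are all large, or the noise is strong, one round of aggregation already tells the coordinates apart.

*Proof of Theorem 3.* Let $G$ be 2-closed. Define the *profile* of $u$ to be the multiset
$$t_x(u)=\{\!\{(a(u,z),x_z):z\in[n]\}\!\}.$$
Suppose the profiles of $x$ are distinct, and no first order network separates $x$ from $x'$. We show that $x'\in G\cdot x$.

On these two inputs, an entrywise MLP computes the indicator of each value. Multiplication by the indicator matrix of a label is an equivariant layer. Networks can thus compute the indicator vector of any prescribed profile.

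Summing these vectors shows that each profile of $x$ occurs exactly once in $x'$. We obtain a permutation $\pi$ with $t_{x'}(\pi u)=t_x(u)$. The diagonal entry of the profile gives $x'_{\pi u}=x_u$.

Now apply the matrix of a label $\gamma$ to the indicator of the profile $t_x(v)$, multiply entrywise by the indicator of $t_x(u)$, and sum. On $x$ the result is $\mathbf 1[a(u,v)=\gamma]$, and on $x'$ it is $\mathbf 1[a(\pi u,\pi v)=\gamma]$. So $\pi$ preserves the pattern and belongs to $G$.

It remains to bound the probability that two profiles agree. If they agree for a pair $p$, then $(A^+(p),A^-(p))$ is a match of size at least $|D(p)|/4$, and it holds. By Lemma 2, this has probability at most
$$\bigl(\lceil|D(p)|/4\rceil+1\bigr)^{-b/2}\le2^{-b/2}.\tag{12}$$

Babai (1981) proved that $|D(p)|\ge(\sqrt n-1)/2$ for every pair when $G$ is primitive and not 2-transitive. In that case the left side of (12) is at most $(64/n)^{b/4}$. In either case, summing over unordered pairs gives failure probability at most $\eta/2$. We pass to a compact set and apply Lemma 1(b). The only 2-closed 2-transitive group is $S_n$, whose first order networks are universal (Zaheer et al., 2017).

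Finally, suppose $G$ is not 2-closed, and let $\bar G>G$ be the automorphism group of its pattern. Every first order network is $\bar G$-invariant (Maron et al., 2019a, proof of Theorem 3). Choose $\tau>0$ so that, with probability greater than $2/3$, all coordinates differ by at least $\tau$. On this compact subset of $[0,1]^n$, assign distinct integers to the $G$-orbits of orderings of the coordinates. This function extends to a continuous $G$-invariant $f$.

Each $\bar G$-orbit in the set splits into at least two equally large $G$-orbits, with different values of $f$. Every $\bar G$-invariant function errs by at least $1/2$ on at least half of such an orbit. $\square$

**Relation to Babai (1981).** Babai used his estimate to show that a small random set of individually named points distinguishes all others. Theorem 3 is a short adaptation in which aggregate values replace individual names. It does not extend to all 2-closed groups at constant noise, by Theorem 2. Proposition 2 takes the place of his estimate for arbitrary patterns.

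## 6. Conclusion

On noisy inputs, 2-closedness controls the tensor order needed for universality. For $b_0\le b\le\log n$, the worst case over 2-closed groups is $\Theta((\log n)/b)$. For $b\le b_1$ it is $\Theta(n)$. For primitive 2-closed groups, first order tensors suffice at a constant noise level.

Two questions remain. The first is where the transition from linear to logarithmic order occurs. Our constants $b_1$ and $b_0$ are far apart, and we do not know on which side uniform binary inputs lie. The second concerns groups determined by their orbits on $r$-tuples, for fixed $r>2$. Extending the upper bound to them appears to require a version of Lemma 3 for polynomial statistics of the input.

## A. Proofs

**Proof of Lemma 1.** (a) Interpret the predicates of $M(x)$ on $x'$ using the same real values. An isomorphism between the two structures would belong to $G$ and send $x$ to $x'$. The identifying sentence therefore distinguishes them. We evaluate it on these two inputs, storing the truth values of each subformula in one channel of a tensor of order $k$.

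MLPs with one hidden layer compute every function on a finite set exactly, because their restrictions form a dense linear subspace of a finite-dimensional space. Thus all entrywise operations below, including copying channels, can be exact.

The first layer copies $x_{i_1},\dots,x_{i_k}$ to position $(i_1,\dots,i_k)$. An entrywise MLP then computes the unary predicates. Equality and the label relations are $G$-invariant tensors, so they enter as biases. Boolean connectives are entrywise operations. A counting quantifier sums over one index, broadcasts the result along that index, and applies a threshold. Averaging the final channel gives the truth value of the sentence.

(b) Finitely many networks can run in parallel. Lift all tensors to order $k$ and concatenate channels, as in Maron et al. (2019a, Lemma 2). Equalize depths with entrywise MLPs that approximate the identity. The final MLP can approximate sums and products of the outputs. The uniform closure of the networks on the compact set is therefore an algebra containing the constants. It separates orbits, so the Stone–Weierstrass theorem applies to the quotient by orbit equivalence. $\square$

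**Proof of Lemma 5.** (a) Each new cell is defined by a three-variable formula. Substitute these formulas, with variables renamed as needed, into the sentence identifying the refinement. Add that each old cell is the appropriate union of new cells.

(b) Using the table of dominant labels, adjacency in $Y$ is a quantifier-free formula. On structures of size $|U|$, membership in the same component is then a three-variable formula $\operatorname{conn}(v,w)$.

Any $k$-variable formula can be evaluated inside the component of an anchor variable $w$, without additional variables, provided its free variables lie in that component. Proceed by induction on the formula. Restrict a quantifier over $v\ne w$ by $\operatorname{conn}(v,w)$. If a subformula quantifies over the anchor itself, use one of its free variables as the new anchor. If it has no free variable, first copy the anchor to another variable $w'$ by writing $\exists w'(w'=w\wedge\cdots)$.

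We can therefore state how many points lie in components of each isomorphism type, with cell names included in the type. Also state the total number of points, that the cells partition them, and that each ordered pair has exactly one label, consistent with its reverse. Any model of this sentence has the same components as the given piece, up to isomorphism. Labels between components are the prescribed dominant labels, so the component isomorphisms combine into an isomorphism of the whole piece.

(c) Argue as in (a), defining the new cells from the old cells and $j$ additional variables that name the chosen points. Quantify these variables existentially. $\square$
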